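# Exact Blocked Gibbs Updates for DAGs Without Enumerating Parent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The blocked Gibbs sampler of Goudie and Mukherjee (2016) redraws the parents of several nodes of a directed acyclic graph (DAG) from their joint conditional distribution. With $p$ nodes and maximum in-degree $\kappa$, its published cost is $O(p^{\kappa+1})$ per update, and a single pass over the parent sets gives $O(p^\kappa)$. We simulate exactly the same update in less time than this pass requires. For Gaussian models with a $g$-prior and $\kappa\ge3$, the expected cost is $O(p^{\kappa-\delta})$ for an absolute constant $\delta>0$, on all data of polynomial size and conditioning. For Gaussian data with bounded spectrum and a subpolynomial, superlogarithmic sample size, it is $p^{1+o(1)}$ for every fixed $\kappa$. For arbitrary modular scores, the amortised cost is $p^\kappa/2^{\Omega(\sqrt{\log p})}$ for one chain, and $O(p^{\lceil\kappa/2\rceil+\varepsilon})$ per chain for polynomially many chains.

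**Keywords:** structure learning, DAGs, Gibbs sampling, exact sampling, variable selection, matrix multiplication

## 1. Introduction

Bayesian structure learning commonly relies on Markov chains over DAGs. Early samplers alter one edge at a time (Madigan and York, 1995), while later ones redraw whole parent sets (Grzegorczyk and Husmeier, 2008). Goudie and Mukherjee (2016) showed that the parent sets of any fixed number $q$ of nodes can be redrawn exactly, subject to acyclicity, in $O(p^{\kappa+1})$ time.

The expensive step is summing scores over admissible parent sets. Visiting each set once costs $O(p^\kappa)$, and this is the benchmark we use. Nikzad and Koivisto (2026) identify these sums as the main bottleneck of current samplers, with worst-case cost linear in the number of parent sets. The usual remedies truncate the sums (Friedman and Koller, 2003), restrict the candidate parents (Kuipers et al., 2022) or prune the scores (Nikzad et al., 2025), and so alter the target. Exact samplers for the entire DAG take time exponential in $p$ (Talvitie et al., 2019; Harviainen and Koivisto, 2024). We know of no earlier polynomial improvement on $p^\kappa$ for the exact blocked update.

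Our approach starts by removing the need to know the sums: loose upper bounds suffice, at a cost nearly linear in their looseness. For Gaussian models, we obtain such bounds by showing that a parent set scores highly precisely when three angles violate a spherical triangle inequality. The recent subcubic algorithm for shortest paths (Alman and Vassilevska Williams, 2026) then applies. When each variable has few strong correlations, a determinant expansion gives almost linear time. For arbitrary scores we adapt methods for online and rectangular matrix multiplication. The bounds are collected in Theorem 7.

## 2. Notation and Model

Let $V=\{1,\dots,p\}$. The block size $q$ and the in-degree bound $\kappa\ge2$ are fixed, and implied constants may depend on them. Parent sets always have at most $\kappa$ elements. The posterior of a DAG with parent sets $P_v$ is proportional to $\prod_v s_v(P_v)$, where the *score* $s_v(P)\ge0$ is a local marginal likelihood times a prior factor. For $U\subseteq V\setminus\{v\}$, write
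$$F_v(U)=\sum_{P\subseteq U}s_v(P).$$

An *update* starts from a DAG $G$ of positive probability and selects a uniformly random set $W$ of $q$ nodes. A tuple $(P_w)_{w\in W}$ is *permissible* if substituting it into $G$ gives a DAG. The update draws each permissible tuple with probability
$$\frac1Z\prod_{w\in W}s_w(P_w),\tag{1}$$
where $Z$ is the normalising constant. Our bounds hold for every $G$ and $W$.

For continuous data with $n$ observations, let $C$ be the sample correlation matrix, computed once in $O(np^2)$ time. Write $C_P$ for a principal submatrix and $R_v^2(P)=C_{vP}C_P^{-1}C_{Pv}$ for the coefficient of determination. We call the scores *Gaussian* if
$$s_v(P)=h_v(|P|)\,\bigl(1-\gamma R_v^2(P)\bigr)^{-\nu},\qquad h_v\ge0,\quad 0<\gamma\le1,\quad 0\le\nu\le n/2.\tag{2}$$
The $g$-prior (Zellner, 1986) has this form with $\gamma=g/(1+g)$, provided the graph prior depends only on parent set sizes. This includes the continuous model of Goudie and Mukherjee (2016).

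Let $\lambda\in(0,1]$ be a known lower bound on the eigenvalues of all principal submatrices of $C$ of order at most $\kappa+1$. Then $R_v^2(P)\le1-\lambda$. One of our bounds assumes that $n/\lambda\le p^{O(1)}$. This holds whenever $n$ and the data entries are polynomially bounded integers and any $\kappa+1$ centred columns are linearly independent. Indeed, the relevant principal minors of $n$ times the centred Gram matrix are then positive integers.

We charge unit cost for real arithmetic, comparisons, elementary functions and uniform random numbers. Only numbers of polynomial magnitude are rounded.

## 3. A Blocked Update Without Normalising Constants

This section reduces the update to sampling problems for single nodes. Section 4 solves those problems.

### 3.1 A Cover of the Permissible Tuples

Delete the edges into $W$ to obtain $\bar G$, and let $\mathrm{de}_x$ be the descendants of $x$ in $\bar G$, including $x$. Since there are at most $\kappa p$ edges, these sets can be found for all $x\in W$ in $O(p)$ time. For $S\subseteq W$, put
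$$U(S)=V\setminus\bigcup_{x\in W\setminus S}\mathrm{de}_x.$$
Given a linear order $\sigma$ on $W$, let $S_w^\sigma$ be the predecessors of $w$. A tuple is *compatible* with $\sigma$ if $P_w\subseteq U(S_w^\sigma)$ for all $w$. The following is an overlapping version of Lemma 1 of Goudie and Mukherjee (2016).

**Lemma 1** *A tuple is permissible if and only if it is compatible with some order.*

**Proof** See Appendix A. ∎

### 3.2 Combining Single-node Samplers

A *$\rho$-sampler* for $(v,U)$ consists of a known number $E$ with
$$F_v(U)\le E\le\rho F_v(U),$$
and a routine that returns each $P\subseteq U$ with probability $s_v(P)/E$ and otherwise fails. Calls are independent. A routine with $E=0$ is never called.

Suppose that $\rho\ge2$ and that we have a $\rho$-sampler, with bound $E_{w,S}$, for each pair $(w,U(S))$ with $S\subseteq W\setminus\{w\}$. Waiting for $q$ samplers to succeed together could take about $\rho^q$ trials. Algorithm 1 avoids this by running a separate Bernoulli race (Dughmi et al., 2017) for each node. It removes overlaps by accepting only a canonical representative, as in Karp et al. (1989).

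**Algorithm 1** An exact blocked update

1. Call each sampler with $E_{w,S}>0$ a total of $\lceil c\rho\log\rho\rceil$ times, for a large constant $c$. Let $\hat a_{w,S}$ be the larger of its success frequency and $1/\rho$. Set $\hat F_{w,S}=\hat a_{w,S}E_{w,S}$, or zero if $E_{w,S}=0$. Set $\hat Z=\max_\sigma\prod_w\hat F_{w,S_w^\sigma}$.
2. For each $w\in W$, repeat the following attempt until a set is returned. Choose $S\subseteq W\setminus\{w\}$ uniformly and, if $E_{w,S}>0$, call its sampler with probability $1/(\rho\hat a_{w,S})$. Record the successful pair $(S_w,P_w)$.
3. Go back to step 2 unless $(P_w)$ is permissible and $S_w=S_w^\sigma$ for all $w$, where $\sigma$ is its lexicographically first compatible order.
4. Output $(P_w)$ with probability $\prod_w\hat F_{w,S_w}/\hat Z$. Otherwise go back to step 2.

**Lemma 2** *Algorithm 1 draws exactly from (1), using $O(\rho\log\rho)$ sampler calls and other operations in expectation.*

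**Proof** See Appendix B. ∎

The estimates in step 1 affect only the running time.

### 3.3 Samplers from Tile Maxima

Consider weighted *cells* labelled by subsets of $U$, such that the cells labelled $P$ have total weight $s_v(P)$. Cells of weight zero need no label. Divide the cells into *tiles*. Suppose that tile $j$ has $c_j\le\rho_0$ cells, and that we know a number $\mu_j$ between its largest weight and $L$ times that weight.

Choose a tile with probability proportional to $c_j\mu_j$, choose one of its cells uniformly, and return the label with probability equal to the cell's weight divided by $\mu_j$. This is an $L\rho_0$-sampler with $E=\sum_jc_j\mu_j$. Our tiles will be rectangular arrays, so after cumulative sums are formed, each call takes $O(\log p)$ time.

## 4. Computational Aspects

Throughout this section we fix $v$ and $U$, and abbreviate $R_v^2$ to $R^2$.

### 4.1 Gaussian Scores and Triangle Inequalities

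Let $\kappa\ge3$. Fix a set $I\subseteq U$ of $\kappa-3$ parents and a threshold $t\in(0,1]$. We want to recognise the triples that complete $I$ to a set with $R^2\ge t$. Put
$$Q=C-\frac1t\,C_{\cdot v}C_{v\cdot},\qquad \zeta=\frac\lambda n,\qquad M=\left\lceil\frac{7n}{\lambda^2}\right\rceil.$$
As shown in Appendix C, $Q_P$ is positive definite exactly when $R^2(P)<t$.

For distinct $i,j\in U\setminus I$, define an integer $A_{ij}$ as follows. If $R^2(I\cup\{i,j\})\ge t$, set $A_{ij}=2M$. Otherwise let $Q'$ be the Schur complement of $Q_I$ in $Q$, and set
$$\alpha_{ij}=\arccos\frac{Q'_{ij}}{\sqrt{Q'_{ii}Q'_{jj}}},\qquad A_{ij}=\lfloor M\alpha_{ij}/\pi\rfloor.$$
Each entry takes constant time. A triple of distinct nodes is *flagged* if, for some ordering $i,j,k$ of it,
$$A_{ik}+A_{kj}\le A_{ij}\qquad\text{or}\qquad A_{ij}+A_{ik}+A_{kj}\ge2M-2.\tag{3}$$

**Lemma 3** *Let $P=I\cup\{i,j,k\}$. The triple is flagged if $R^2(P)\ge t$, and is not flagged if $R^2(P)<t-\zeta$.*

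**Proof** See Appendix C. ∎

The proof uses the classical description of $3\times3$ correlation matrices by angles (see Barrett et al., 1993). Violations of triangle inequalities can be found with the $(\min,+)$ matrix product, whose entries are $\min_k(A_{ik}+B_{kj})$; see Vassilevska Williams and Williams (2018).

### 4.2 Gaussian Scores with Few Strong Correlations

For $\tau\in(0,1)$, let $\Gamma$ be the undirected graph joining distinct nodes $i,j$ when $|C_{ij}|>\tau$. Its adjacency lists are computed once. Let $D$ be one more than its maximum degree, and put
$$\theta=\frac n3\left(\frac{(\kappa+1)\tau}{\lambda}\right)^3.$$

Let $C^+$ be $C$ with its $(v,v)$ entry increased to $1/\gamma$. For disjoint sets $X,Y$, define
$$\xi(X,Y)=\operatorname{tr}\bigl((C^+_X)^{-1}C^+_{XY}(C^+_Y)^{-1}C^+_{YX}\bigr),$$
with value zero if either set is empty. Given $P$, write the components of $\Gamma[P\cup\{v\}]$ as $K_0\cup\{v\},K_1,\dots,K_j$, where $v\notin K_0$. Define
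$$\tilde s(P)=h_v(|P|)\bigl(1-\gamma R^2(K_0)\bigr)^{-\nu}\prod_{i=1}^j\beta(K_0,K_i),$$
where
$$\beta(K_0,K)=\exp\bigl(\nu\,[\,\xi(K_0\cup\{v\},K)-\xi(K_0,K)\,]\bigr).$$

**Lemma 4** *For every parent set $P$, we have $e^{-\theta}\tilde s(P)\le s_v(P)\le e^\theta\tilde s(P)$.*

**Proof** See Appendix D. ∎

**Lemma 5** *In $O(pD^{\kappa-1})$ time one can compute $\tilde F=\sum_{P\subseteq U}\tilde s(P)$ and, if $\tilde F>0$, draw $P\subseteq U$ with probability $\tilde s(P)/\tilde F$.*

**Proof** See Appendix E. ∎

Kumar et al. (2025) use product proposals for variable selection with nearly orthogonal designs. Decomposing along strong correlations is the idea behind graphlet screening (Jin et al., 2014). Here the error is cubic in $\tau$, which permits the large threshold $\tau=n^{-1/3}$ for every response $v$ and candidate set $U$.

### 4.3 Arbitrary Scores

Suppose now that the scores have been tabulated, as in the original sampler. List each parent set in increasing order and pad it in front with zeros to length $\kappa$. This puts the scores of $v$ in an array indexed by $\{0,\dots,p\}^\kappa$, with zero in unused cells. The constraint $P\subseteq U$ restricts every index to $U\cup\{0\}$.

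For one chain, we find tile maxima by combining the data structure of Larsen and Williams (2017) with the derandomisation of Chan and Williams (2016). We give the argument because we need answers that are always correct.

**Lemma 6** *Given a real $m\times m$ matrix, one can return its maxima over $T$ adaptively chosen nonempty rectangles $X\times Y$, without error, in expected total time $m^{2+o(1)}+Tm^2/2^{\Omega(\sqrt{\log m})}$.*

**Proof** See Appendix F. ∎

For many chains, we flatten the array into a matrix and evaluate all requested sums by one matrix product. This follows the approach to multipoint evaluation of Nüsken and Ziegler (2004).

## 5. Results

**Theorem 7** *Fix $q$, $\kappa\ge2$ and $\varepsilon>0$. The blocked Gibbs update can be simulated exactly within each of the following expected times.*

1. *For Gaussian scores with $\kappa\ge3$ and $n/\lambda\le p^{O(1)}$, each update takes*
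$$O\Bigl(\min\bigl\{p^{\kappa-\delta},\ n\lambda^{-2}p^{\kappa-3/5+\varepsilon}\bigr\}\Bigr),$$
*where $\delta>0$ is an absolute constant.*
2. *For Gaussian scores and any $\tau\in(0,1)$, each update takes $O\bigl((1+\theta)e^{2\theta}pD^{\kappa-1}\bigr)$.*
3. *For arbitrary tabulated scores, $T$ updates of one chain take $p^{\kappa+1+o(1)}+Tp^\kappa/2^{\Omega(\sqrt{\log p})}$ in total.*
4. *For arbitrary tabulated scores, there is $c=c(\kappa,\varepsilon)$ such that one update of each of $N\ge p^c$ independent chains takes $O(Np^{\lceil\kappa/2\rceil+\varepsilon})$ in total.*

*Parts 1 and 2 require no table of scores.*

**Proof** See Appendix G. ∎

The quantities in part 2 are small under a standard spectral assumption.

**Corollary 8** *Suppose the scores are Gaussian, and the observations are independent draws from a normal distribution whose correlation matrix has eigenvalues in $[1/\Lambda,\Lambda]$, for a known constant $\Lambda$. Suppose $n/\log p\to\infty$. For large $p$, with probability at least $1-1/p$ over the data, every update can be simulated exactly in expected time*
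$$p^{1+o(1)}\,n^{2(\kappa-1)/3}.$$
*This is $p^{1+o(1)}$ when $n=p^{o(1)}$. If $n\ge(\log p)^3$, the bound is $O(p\,n^{2(\kappa-1)/3})$.*

**Proof** See Appendix H. ∎

## 6. Discussion

At the default $\kappa=3$ of Goudie and Mukherjee (2016), the published cost is $O(p^4)$ and enumeration costs $O(p^3)$. We obtain a truly subcubic update for their Gaussian model, and an almost linear one in the high-dimensional setting of Corollary 8. With many chains, the cost is $O(p^{2+\varepsilon})$ per chain for any modular model, including the multinomial one. The transition probabilities are unchanged, so all convergence properties of the original sampler carry over.

Parts 1, 3 and 4 are asymptotic results that rely on fast algebraic algorithms with large constants, and $\delta$ is very small. Part 2 uses only graph search and small matrices, and is the natural candidate for implementation. For a single chain with arbitrary scores, the saving we prove over enumeration exceeds every power of $\log p$ but is not polynomial. We have not improved the dependence on $q$.

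## Appendix A. Proof of Lemma 1

Let $G'$ be the graph obtained by substituting the tuple. Define a directed graph $H$ on $W$, allowing loops, by putting $x\to w$ when $P_w\cap\mathrm{de}_x\ne\emptyset$. Nodes of $W$ have no parents in $\bar G$. Hence $x\to w$ exactly when $G'$ has a directed walk of positive length from $x$ to $w$ with no interior node in $W$.

Every cycle of $G'$ meets $W$, because $\bar G$ is acyclic. Thus $G'$ is acyclic if and only if $H$ is. Finally, compatibility with $\sigma$ says exactly that $\sigma$ is a topological order of $H$. ∎

## Appendix B. Proof of Lemma 2

Condition on step 1, and write
$$F_{w,S}=F_w(U(S)),\qquad B_w=\sum_{S:E_{w,S}>0}F_{w,S}/\hat F_{w,S}.$$
The sum is nonempty since $Z>0$.

An attempt for $w$ returns $(S,P)$, where $E_{w,S}>0$ and $P\subseteq U(S)$, with probability $s_w(P)/(2^{q-1}\rho\hat F_{w,S})$. Step 2 therefore records this pair with probability $s_w(P)/(\hat F_{w,S}B_w)$. A permissible tuple of positive weight passes step 3 for exactly one choice of $(S_w)$, and all the corresponding $E_{w,S_w}$ are positive. One round of steps 2–4 outputs this tuple with probability
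$$\frac{\prod_ws_w(P_w)}{\hat Z\prod_wB_w}.$$
The denominator is the same for all tuples, so the output has law (1).

Suppose that all ratios $\hat F_{w,S}/F_{w,S}$ with $E_{w,S}>0$ lie in $[1/L,L]$. Then $1/L\le B_w\le2^{q-1}L$. Lemma 1 gives $\prod_wF_{w,S_w^\sigma}\le Z$ for each $\sigma$, so $\hat Z\le L^qZ$. A round thus succeeds with probability at least $L^{-2q}2^{-q(q-1)}$, and makes $O(L\rho)$ attempts in expectation. By Wald's identity, the expected total is $O(L^{2q+1}\rho)$.

Each sampler's success probability and its estimate both lie in $[1/\rho,1]$, so $L=\rho$ is always valid. For large enough $c$, Chernoff's inequality shows that $L=2$ is valid except with probability $\rho^{-(2q+1)}$. Steps 2–4 therefore cost $O(\rho)$ in expectation, and step 1 costs $O(\rho\log\rho)$. ∎

## Appendix C. Proof of Lemma 3

Cauchy–Schwarz gives $(C_{vP}x)^2\le R^2(P)\,x^\top C_Px$, with equality at $x=C_P^{-1}C_{Pv}$. Hence, for every parent set $P$,
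$$Q_P\succeq\bigl(1-R^2(P)/t\bigr)C_P,\qquad Q_P\succ0\iff R^2(P)<t.\tag{4}$$

Now let $P=I\cup\{i,j,k\}$. If $I$ together with some pair from the triple has $R^2\ge t$, then $R^2(P)\ge t$ by monotonicity. That pair has entry $2M$, so the triple is flagged, as required.

Otherwise the three angles $a=\alpha_{ij}$, $b=\alpha_{ik}$ and $c=\alpha_{kj}$ lie in $(0,\pi)$. Let $\Omega$ be $Q'_{\{i,j,k\}}$ rescaled to unit diagonal. Its off-diagonal entries are their cosines, and $Q_P\succ0$ if and only if $\Omega\succ0$. Its proper principal minors are positive, and
$$\det\Omega=\bigl(\cos(b-c)-\cos a\bigr)\bigl(\cos a-\cos(b+c)\bigr).\tag{5}$$
Thus $\Omega\succ0$ exactly when the four quantities
$$b+c-a,\qquad a+c-b,\qquad a+b-c,\qquad 2\pi-a-b-c\tag{6}$$
are all positive.

Suppose $R^2(P)\ge t$. By (4), one quantity in (6) is nonpositive. If $b+c\le a$, rounding gives $A_{ik}+A_{kj}-A_{ij}<1$, and the next two cases are symmetric. If $a+b+c\ge2\pi$, the three integers sum to more than $2M-3$. In each case (3) holds.

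Suppose $R^2(P)<t-\zeta$. Then (4) gives $Q_P\succeq\lambda\zeta\,\mathrm{Id}$. This bound passes to the Schur complement, whose inverse is a principal submatrix of $Q_P^{-1}$. The diagonal entries of the Schur complement are at most one, so $\Omega\succeq\lambda\zeta\,\mathrm{Id}$ as well.

Let $x>0$ be any quantity in (6). By (5) and symmetry, increasing a suitable angle by $x$ makes the matrix singular. This changes one symmetric pair of entries by at most $x$, and so changes the matrix by at most $x$ in operator norm. Therefore $x\ge\lambda\zeta>2\pi/M$. After scaling by $M/\pi$, every quantity in (6) exceeds two, so rounding down cannot produce either inequality in (3). ∎

## Appendix D. Proof of Lemma 4

Let $X$ have at most $\kappa+1$ nodes, and partition it into parts $X_i$ with no edge of $\Gamma$ between different parts. Write $C_X^+=B+\Delta$, where $B$ is the block diagonal part. Then $\|\Delta\|_F\le(\kappa+1)\tau$. For $0\le x\le1$, convexity gives $B+x\Delta\succeq\lambda\,\mathrm{Id}$.

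The function $f(x)=\log\det(B+x\Delta)$ satisfies
$$f'(0)=0,\qquad f''(0)=-\operatorname{tr}\bigl((B^{-1}\Delta)^2\bigr)=-2\sum_{i<i'}\xi(X_i,X_{i'}),$$
$$|f'''(x)|=2\left|\operatorname{tr}\bigl(((B+x\Delta)^{-1}\Delta)^3\bigr)\right|\le2\bigl(\|\Delta\|_F/\lambda\bigr)^3.$$
Taylor's theorem gives
$$\Bigl|\log\det C_X^+-\sum_i\log\det C_{X_i}^++\sum_{i<i'}\xi(X_i,X_{i'})\Bigr|\le\theta/n.\tag{7}$$

We have $1-\gamma R^2(P)=\gamma\det C^+_{P\cup\{v\}}/\det C^+_P$. Apply (7) to the numerator with parts $K_0\cup\{v\},K_1,\dots,K_j$, and to the denominator with parts $K_0,K_1,\dots,K_j$. All terms involving only $K_1,\dots,K_j$ cancel. Thus $\log(1-\gamma R^2(P))$ is within $2\theta/n$ of
$$\log\bigl(1-\gamma R^2(K_0)\bigr)-\sum_{i=1}^j\bigl[\xi(K_0\cup\{v\},K_i)-\xi(K_0,K_i)\bigr].$$
Multiply by $-\nu$, use $\nu\le n/2$, and exponentiate. ∎

## Appendix E. Proof of Lemma 5

We reduce the sum to sums over connected sets, a standard device for graphs of bounded degree (see Patel and Regts, 2017).

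For $k\le\kappa+1$, a connected set of size $k'$ has $O(D^{k-k'})$ connected supersets of size at most $k$. They can be listed in that time by adding one neighbour at a time, retaining only the lexicographically first way of growing each set. Say that two sets *touch* if they intersect or an edge joins them.

Enumerate the sets $K_0\subseteq U$ for which $K_0\cup\{v\}$ is connected. There are $O(D^{k_0})$ of size $k_0$. For each, enumerate the sequences of positive integers $(k_1,\dots,k_j)$ with sum $k\le\kappa-k_0$. The empty sequence contributes $\tilde s(K_0)$.

For a nonempty sequence, set $\beta_i(K)=\beta(K_0,K)$ if $K\subseteq U$ is connected, has size $k_i$ and does not touch $K_0\cup\{v\}$. Otherwise set $\beta_i(K)=0$. The sequence contributes $h_v(k_0+k)(1-\gamma R^2(K_0))^{-\nu}/j!$ times
$$\sum_{K_1,\dots,K_j}\ \prod_i\beta_i(K_i)\prod_{i<i'}\bigl(1-\mathbf 1[K_i\text{ touches }K_{i'}]\bigr).\tag{8}$$
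Each $P$ arises from exactly $j!$ orderings of its components, so these contributions sum to $\tilde F$.

Expand the last product in (8). This gives a constant number of signed terms, one for each graph $J$ on $\{1,\dots,j\}$. Each term factorises over the components of $J$. Within a component, the union of the sets $K_i$ is connected and has at most $k$ nodes. Only $O(1)$ tuples have a given union. Hence (8) takes $O(pD^{k-1})$ time, and the total over $K_0$ is $O(pD^{\kappa-1})$.

To sample, choose $K_0$ and the sequence in proportion to their contribution. If the sequence is nonempty, evaluate (8) with $K_1$ fixed, for each of its $O(pD^{k_1-1})$ possible values. In each term only the component containing index 1 depends on $K_1$, and it costs $O(D^{k-k_1})$. This gives the marginal distribution of $K_1$ in $O(pD^{k-1})$ time. Draw $K_1$, set the remaining $\beta_i$ to zero on sets touching it, and continue with $K_2,\dots,K_j$. ∎

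## Appendix F. Proof of Lemma 6

Let $d=\lceil2^{c_0\sqrt{\log m}}\rceil$ and $z=\lceil d^{1/4}\rceil$, for a sufficiently small constant $c_0>0$.

(i) *Locating orthogonal pairs.* Suppose that rows and columns carry vectors $a_i,b_j\in\{0,1\}^d$, and are each split into $O(m/z)$ groups of size at most $z$. We determine which pairs of groups contain an orthogonal pair.

Naor and Naor (1993) construct a multiset $\mathcal B\subseteq\{0,1\}^d$ of size $d^{O(1)}$ on which every nonzero parity has bias at most $1/(3z^2)$. Let $o(a,b)$ count the $e\in\mathcal B$ for which $\sum_ke_ka_kb_k$ is odd. Then $2o(a,b)/|\mathcal B|$ is zero for an orthogonal pair, and is within $1/(3z^2)$ of one otherwise. The sum of $o$ over a pair of groups therefore determines its number of nonorthogonal pairs.

Choose $\ell=O(\log d)$ with $2^\ell>z^2|\mathcal B|$. There is an explicit integer polynomial $\Phi$ of degree below $2\ell$ such that $\Phi(x)\equiv(x\bmod2)\pmod{2^\ell}$ (Beigel and Tarui, 1994). Modulo $2^\ell$, this expresses $o(a,b)$ as a fixed linear combination of the monomials $\prod_{k\in J}a_kb_k$ with $|J|<2\ell$. There are $2^{O(\log^2d)}\le m^{0.1}$ of these.

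All the group sums are thus obtained by multiplying an $O(m/z)\times m^{0.1}$ matrix by an $m^{0.1}\times O(m/z)$ matrix. This takes $(m/z)^2\log^{O(1)}m$ operations (Coppersmith, 1982).

(ii) *Boolean queries.* To decide whether a Boolean matrix has a one in $X\times Y$, maintain a list of at most $d$ rectangles together with their ones. Each listed rectangle has at most $m^2/d^2$ ones.

First inspect $m$ uniformly random cells of $X\times Y$, and check all stored ones. Stop if a one in $X\times Y$ is found. Otherwise only cells outside the listed rectangles remain to be checked. These are the orthogonal pairs when each row and column is given its vector of memberships in the listed rectangles. Apply (i) to $X$ and $Y$.

If at most $m^2/d$ pairs of groups contain such a cell, inspect those pairs in $O(z^2m^2/d)$ time. Otherwise scan all of $X\times Y$, and add it to the list if it has at most $m^2/d^2$ ones. The answer is always correct.

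Each addition covers more than $m^2/d$ new cells, so there are at most $d$ additions. A full scan without an addition has probability at most $e^{-m/d^2}$, whatever the past. The expected cost is $O(dm^2)$ in total, plus $m^2d^{-1/2}\log^{O(1)}m$ per query.

(iii) *Maxima.* Sort the cells by decreasing value and cut them into $d$ runs of length $O(m^2/d)$. Maintain the structure in (ii) for each union of initial runs. Binary search finds the first run meeting $X\times Y$, and scanning that run gives the maximum. The initial and addition costs total $O(d^2m^2+m^2\log m)=m^{2+o(1)}$. ∎

## Appendix G. Proof of Theorem 7

We use three results on matrix multiplication.

- **(M1)** There is $\delta_0\in(0,1]$ such that the $(\min,+)$ product of $m\times m$ matrices with polynomially bounded integer entries takes deterministic time $O(m^{3-\delta_0})$. This is the shortest paths theorem of Alman and Vassilevska Williams (2026), applied to a three-layer graph.
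- **(M2)** For integer entries of magnitude $O(M)$, that product takes $Mm^{\omega+o(1)}\log^{O(1)}M$ time (Alon et al., 1997). The matrix multiplication exponent satisfies $\omega\le9/4$ (OpenAI, 2026).
- **(M3)** For every $\eta>0$ there is an integer $k$ such that the ordinary product of an $m\times m$ matrix and an $m\times m^k$ matrix takes $O(m^{k+1+\eta})$ operations (Lotti and Romani, 1983).

By Lemma 2, each update requires $O(1)$ samplers and $O(\rho\log\rho)$ expected calls.

*Part 1.* Make each parent set with fewer than $\kappa$ elements a tile of one cell. There are $O(p^{\kappa-1})$ of these.

For each $I\subseteq U$ of size $\kappa-3$, split $U\setminus I$ into $O(p/m)$ groups of size at most $m$. Each ordered triple of groups gives a tile $Y_1\times Y_2\times Y_3$. Its cell $(i,j,k)$ has weight
$$\frac{s_v(I\cup\{i,j,k\})}{\kappa(\kappa-1)(\kappa-2)}$$
if the three nodes are distinct, and zero otherwise. Each set of size $\kappa$ labels $\kappa(\kappa-1)(\kappa-2)$ cells, as Section 3.3 requires. Discard tiles having no triple of distinct nodes. At most $O(p^\kappa/m^3)$ of these tiles remain.

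For a given $t$, four $(\min,+)$ products decide whether a tile contains a flagged triple. Three handle the first inequality in (3), one for each choice of the right-hand side. The fourth, with negated entries, handles the second inequality. Repeated nodes are excluded by sufficiently large entries of size $O(M)$, and are skipped in the final comparisons.

Let $R_*$ be the largest value of $R^2$ in the tile. By Lemma 3, a positive answer implies $R_*\ge t-\zeta$, and a negative answer implies $R_*<t$. Bisect over the multiples of $\zeta$, treating zero as positive and the first multiple above one as negative. Keep one endpoint of each kind; monotonicity of the answers is not needed. After $O(\log p)$ tests, the endpoints are some $t$ and $t+\zeta$. Then $t^+=\min(t+\zeta,1-\lambda)$ lies in $[R_*,R_*+2\zeta]$, and
$$1\le\left(\frac{1-\gamma R_*}{1-\gamma t^+}\right)^\nu\le\left(1+\frac{2\zeta}\lambda\right)^{n/2}\le e.$$
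Substituting $t^+$ for $R^2$ in the cell weight therefore bounds the tile maximum within a factor $e$. Section 3.3 gives an $em^3$-sampler.

If a product costs $\Pi(m)\ge m^2$, the expected update time is
$$O\bigl(p^\kappa m^{-3}\,\Pi(m)\log p+m^3\log^2p\bigr).$$
With $m=\lceil p^{3/4}\rceil$, we have $M\le m^{O(1)}$, and (M1) gives $O(p^{\kappa-\delta_0/2})$. With $m=\lceil p^{4/5}\rceil$, (M2) gives $O(Mp^{\kappa-3/5+\varepsilon})$.

*Part 2.* Draw $P$ by Lemma 5 and return it with probability $s_v(P)/(e^\theta\tilde s(P))$. By Lemma 4, this is an $e^{2\theta}$-sampler with $E=e^\theta\tilde F$. Apply Lemma 2 with $\rho=2e^{2\theta}$.

*Part 3.* Tile the array of Section 4.3 by fixing its first $\kappa-2$ indices and restricting the last two to intervals of length $m=\lceil\sqrt p\rceil$. Maintain the structure of Lemma 6 for each tile. There are $O(p^{\kappa-1})$ tiles per node, so the initial costs total $p^{\kappa+1+o(1)}$.

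Restricting to $U$ leaves either nothing or a rectangle in each tile. Their maxima cost $p^\kappa/2^{\Omega(\sqrt{\log p})}$ per update and give $O(p)$-samplers. Algorithm 1 adds $O(p\log^2p)$.

*Part 4.* Put $a=\lceil\kappa/2\rceil$, $b=\lfloor\kappa/2\rfloor$ and $m=(p+1)^b$. View the array of $v$ as a matrix $\mathsf S_v$, indexed by its first $a$ and last $b$ coordinates. For a request $(v,U)$, let $x$ and $y$ indicate the row and column indices whose coordinates all lie in $U\cup\{0\}$. Then $F_v(U)=x^\top\mathsf S_vy$.

Given $\mathsf S_vy$, draw a row $i$ in proportion to $x_i(\mathsf S_vy)_i$, and then a column $j$ in proportion to $(\mathsf S_v)_{ij}y_j$. This is a 1-sampler with $O(p^a)$ time per call.

Suppose the chains make $N_v$ requests for node $v$, so that $\sum_vN_v=O(N)$. The matrix $\mathsf S_v$ consists of $(p+1)^{a-b}$ square blocks. Apply (M3), with $\eta=\varepsilon/b$, to batches of $m^k$ vectors. All the products together cost
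$$O\Bigl(\sum_vp^{a-b}(N_v+m^k)m^{1+\eta}\Bigr)=O\bigl((N+p^{1+bk})\,p^{a+\varepsilon}\bigr).$$
Take $c=1+bk$. The shared computation is deterministic and each chain uses its own random numbers, so the chains remain independent. ∎

## Appendix H. Proof of Corollary 8

Let $\Sigma$ be the population correlation matrix. Bernstein's inequality for the sample means and second moments, with a union bound, gives a constant $c$ such that
$$\max_{i,j}|C_{ij}-\Sigma_{ij}|\le\eta:=c\sqrt{(\log p)/n}$$
with probability at least $1-1/p$ for large $p$. Assume this event. Since $\eta\to0$, Weyl's inequality allows $\lambda=1/(2\Lambda)$.

Take $\tau=\max(n^{-1/3},2\eta)$. If $|C_{ij}|>\tau$, then $|\Sigma_{ij}|>\tau/2$. Also $\sum_j\Sigma_{ij}^2=(\Sigma^2)_{ii}\le\Lambda^2$. Hence
$$D\le4\Lambda^2/\tau^2\le4\Lambda^2n^{2/3}.$$
Finally, $\theta=O\bigl(1+(\log p)^{3/2}/\sqrt n\bigr)$. This is $o(\log p)$, and is bounded when $n\ge(\log p)^3$. Part 2 of Theorem 7 gives both claims. ∎

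## References

- J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
- N. Alon, Z. Galil, and O. Margalit. On the exponent of the all pairs shortest path problem. *Journal of Computer and System Sciences*, 54:255–262, 1997.
- W. Barrett, C. R. Johnson, and P. Tarazaga. The real positive definite completion problem for a simple cycle. *Linear Algebra and its Applications*, 192:3–31, 1993.
- R. Beigel and J. Tarui. On ACC. *Computational Complexity*, 4:350–366, 1994.
- T. M. Chan and R. Williams. Deterministic APSP, orthogonal vectors, and more: quickly derandomizing Razborov–Smolensky. In *SODA*, 2016.
- D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM Journal on Computing*, 11:467–471, 1982.
- S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.
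- N. Friedman and D. Koller. Being Bayesian about network structure. *Machine Learning*, 50:95–125, 2003.
- R. J. B. Goudie and S. Mukherjee. A Gibbs sampler for learning DAGs. *Journal of Machine Learning Research*, 17(30):1–39, 2016.
- M. Grzegorczyk and D. Husmeier. Improving the structure MCMC sampler for Bayesian networks by introducing a new edge reversal move. *Machine Learning*, 71:265–305, 2008.
- J. Harviainen and M. Koivisto. Faster perfect sampling of Bayesian network structures. In *UAI*, 2024.
- J. Jin, C.-H. Zhang, and Q. Zhang. Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, 15:2723–2772, 2014.
- R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10:429–448, 1989.
- J. Kuipers, P. Suter, and G. Moffa. Efficient sampling and structure learning of Bayesian networks. *Journal of Computational and Graphical Statistics*, 31:639–650, 2022.
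- S. Kumar, P. Sarkar, K. Tian, and Y. Zhu. Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798, 2025.
- K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. In *SODA*, 2017.
- G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23:171–185, 1983.
- D. Madigan and J. York. Bayesian graphical models for discrete data. *International Statistical Review*, 63:215–232, 1995.
- J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 22:838–856, 1993.
- D. Nikzad and M. Koivisto. Generalizing Metropolis–Hastings for DAG sampling. arXiv:2610.30291, 2026.
- D. Nikzad, A. Zhilkin, J. Harviainen, J. Kuipers, G. Moffa, and M. Koivisto. Scaling up Bayesian DAG sampling. arXiv:2510.25254, 2025.
- M. Nüsken and M. Ziegler. Fast multipoint evaluation of bivariate polynomials. In *ESA*, 2004.
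- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
- V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing*, 46:1893–1919, 2017.
- T. Talvitie, A. Vuoksenmaa, and M. Koivisto. Exact sampling of directed acyclic graphs from modular distributions. In *UAI*, 2019.
- V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM*, 65(5):27, 2018.
- A. Zellner. On assessing prior distributions and Bayesian regression analysis with g-prior distributions. In *Bayesian Inference and Decision Techniques*, pages 233–243. North-Holland, 1986.
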